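# Estimation of Singular Distributions in Total Variation: Exact Recovery or Total Failure

Claude

*Autonomous unpublished manuscript*

Abstract—**Mixtures of discrete and absolutely continuous distributions can be estimated consistently in total variation. We ask whether a singular continuous distribution can be, when it is known up to a change of coordinates. If all analytic changes are allowed, it never can. If the change depends analytically on $k$ parameters and the distribution is a typical one of dimension $s$, there is a sharp threshold at $k/(1-s)$ observations. Below it every estimate is singular to the true distribution, and above it the distribution is recovered exactly. Self-similar distributions are exceptional, and for the homogeneous, strongly separated ones all analytic families are classified: consistent estimation is possible if and only if the family contains no interval of translations. In particular, the Cantor distribution with unknown scale can be recovered exactly, while with unknown location it cannot be estimated at all.**

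Index Terms—**Consistent distribution estimation, total variation, singular distribution, undominated family, self-similar measure.**

## I. Introduction

Let $X^n=(X_1,\dots,X_n)$ be independent real observations with an unknown common distribution $\mu$. An estimator is a probability measure $\mu_n^*$ depending on $X^n$ in a Borel way. Its error is the total variation

$$T(\mu,\mu_n^*)=\sup_A|\mu(A)-\mu_n^*(A)|. \tag{1.1}$$

The value $T=1$ means that the two measures are mutually singular, written $\mu\perp\mu_n^*$. The information divergence is then infinite in both orders.

Barron, Györfi, and van der Meulen [3, Theorem 1] constructed an estimator that is a.s. consistent for every mixture of a discrete and an absolutely continuous distribution. Devroye and Györfi [5] had shown that no estimator is consistent for all distributions. Between these results lies the singular continuous term of the Lebesgue decomposition, which [3] covers when a dominating measure for it is known.

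Such knowledge is fragile. Discrete and absolutely continuous distributions remain estimable after an unknown smooth change of coordinates, whereas already the translates of the Cantor distribution have no common dominating measure (see [13]). This suggests the question studied here. *Can a singular distribution be estimated if it is known up to a change of coordinates, and from how many observations?* An accurate estimate of the change need not help, since arbitrarily close changes can give mutually singular distributions.

*Definition 1:* Let $\Theta\subset\mathbb R^k$ be open and connected, and let $J\supset[0,1]$ be an open interval. An *analytic family with $k$ parameters* is a real analytic function $(\theta,y)\mapsto g_\theta(y)$ on $\Theta\times J$ such that $g_\theta'>0$ and $\theta\mapsto g_\theta$ is one-to-one.

Given a known nonatomic distribution $\nu$ on $[0,1]$ and $Z\sim\nu$, let $\mu_\theta$ be the distribution of $g_\theta(Z)$. Distinct parameters give distinct distributions, because equal quantile functions force $g_\theta=g_{\theta'}$ on an infinite subset of $[0,1]$.

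*Definition 2:* Estimation *fails totally* at sample size $n$ if, for every estimator and Lebesgue-almost every $\theta$,

$$T(\mu_\theta,\mu_n^*)=1\quad\text{a.s.} \tag{1.2}$$

Section II gives a converse to the theorem of [3]. Among the classes invariant under analytic changes of coordinates, the mixtures of discrete and absolutely continuous distributions form the largest estimable one (Theorem 1).

Section III treats an arbitrary analytic family applied to a typical smooth image of a distribution of dimension $s$. The error jumps from one to zero as $n$ passes $k/(1-s)$ (Theorem 2).

Section IV treats homogeneous self-similar distributions. If such a distribution is singular, its location family fails totally at every sample size (Theorem 3). Under strong separation, translations are the only obstruction in any analytic family (Theorem 4).

The earlier work closest to Section III concerns almost lossless analog compression, by Wu and Verdú [18] and Alberti *et al.* [1], and the probabilistic embedding theorems of Barański, Gutman, and Śpiewak [2]. There a typical map is one-to-one on a set of full measure once the number of measurements exceeds the dimension. Our positive result adapts the perturbation method of [2] and [16] to a setting in which the dependence on $\theta$ cannot be perturbed at all. The matching negative result, which excludes every estimator of the distribution, uses the $L_2$ method for projection theorems [15, Ch. 9].

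Section IV requires a bound on the intersection of a Cantor set with a smooth image of itself. Such intersections were studied by Elekes, Keleti, and Máthé [6], Feng, Huang, and Rao [7], and Jiang *et al.* [11]. We need an exponent that does not deteriorate as the map approaches the identity, and we prove such a bound in Appendix B. Three general lemmas are collected in Appendix A.

## II. Consistency Under Arbitrary Changes of Coordinates

Write $\varphi\mu$ for the image of $\mu$ under $\varphi$, and $c(\mu)$ for the total mass of the singular continuous part of $\mu$.

*Theorem 1:* For every $\mu$ and every sequence of estimators there is an increasing real analytic diffeomorphism $\varphi$ of $\mathbb R$ such that, for observations from $\varphi\mu$,

$$\inf_n T(\varphi\mu,\mu_n^*)\ge c(\mu)\quad\text{a.s.} \tag{2.1}$$

Hence a class invariant under these diffeomorphisms can be estimated consistently in total variation if and only if none of its members has a singular continuous part.

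*Proof of Theorem 1:* For a given estimator put

$$N(X^n)=\Big\{x:\limsup_{j\to\infty}\, j\,\mu_n^*([x-1/j,x+1/j])=\infty\Big\}.$$

This set is jointly Borel in $(X^n,x)$. By the differentiation theorem it is Lebesgue null, and $\mu_n^*$ is absolutely continuous on its complement. Therefore, for any measure $\sigma$ singular to Lebesgue measure,

$$\sigma(N(X^n))=0\quad\text{implies}\quad\sigma\perp\mu_n^*. \tag{2.2}$$

Let the $a_j$ be independent and uniform on $[0,4^{-j-1}]$, and set

$$\varphi(z)=z+\sum_{j\ge0}a_j(\tanh z)^j .$$

This function is analytic and $|\varphi'-1|\le1/9$. Its values at finitely many distinct points have a joint density, because a Vandermonde matrix is nonsingular.

Assume $c(\mu)>0$ and let $\sigma$ be the normalized singular continuous part of $\mu$. Draw $Z_0\sim\sigma$ and $Z_1,Z_2,\ldots\sim\mu$, independently of each other and of $\varphi$, and let $X_i=\varphi(Z_i)$. Almost surely $Z_0$ differs from $Z_1,\dots,Z_n$. So $X_0$ has a conditional density given $X^n$ and $Z_0,\dots,Z_n$, whence $X_0\notin N(X^n)$ a.s.

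It follows that $(\varphi\sigma)(N(X^n))=0$ a.s. By (2.2), $\mu_n^*$ vanishes on a set that carries $\varphi\sigma$. Fubini's theorem gives (2.1) for almost every $\varphi$. The "if" part of the last assertion is [3, Theorem 1]. □

## III. Consistency for Typical Singular Distributions

We now allow only finitely many unknown parameters. A distribution $\nu$ has *exact dimension* $s$ if

$$\lim_{r\to0}\frac{\log\nu([z-r,z+r])}{\log r}=s\quad\text{for $\nu$-almost every } z. \tag{3.1}$$

Let $\Phi$ be the set of $C^1$ maps $\varphi:[0,1]\to J$ with $\varphi'>0$. We say that a statement holds for *almost every* $\varphi\in\Phi$ if there is a degree $d$ such that, for every $\varphi_0\in C^1[0,1]$, it holds for

$$\varphi_a(z)=\varphi_0(z)+a_0+a_1z+\dots+a_dz^d$$

for Lebesgue-almost every $a$ with $\varphi_a\in\Phi$. This is the usual form of prevalence [9]. In this section $\varphi$ is known to the statistician, and $\mu_\theta$ is the distribution of $g_\theta(\varphi(Z))$.

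*Theorem 2:* Let $\nu$ be a singular distribution on $[0,1]$ of exact dimension $s\in(0,1]$, and let $g$ be an analytic family with $k$ parameters. For each $n$, the following holds for almost every $\varphi\in\Phi$.

a) If $n(1-s)>k$, there is a Borel function $\hat\theta$ such that, for almost every $\theta$, $\hat\theta(X^n)=\theta$ a.s.

b) If $n(1-s)<k$, estimation fails totally at sample size $n$.

*Remark 1:* For the Cantor distribution, $1/(1-s)=2.70\ldots$ Thus for a typical smooth image of it with unknown location, two observations give error one and three give error zero. If location and scale are both unknown, the numbers are five and six.

*Remark 2:* The required sample size increases with the dimension. For a singular distribution of dimension one, b) applies to every $n$, although absolutely continuous distributions are estimable. The boundary case $n(1-s)=k$ is not decided here.

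*Remark 3:* Dimension alone does not determine the answer for an individual distribution. Keleti [12] constructed a compact set of Hausdorff dimension one that meets each of its nontrivial translates in at most one point. For any nonatomic $\nu$ on that set, two observations determine the location. Theorem 3 gives examples of the opposite kind.

*Proof of Theorem 2:* Take $d$ to be at least twice the largest sample size used below. By Egorov's theorem there are compact sets $E_1\subset E_2\subset\cdots$, with union $E$ of full $\nu$-measure, on each of which (3.1) holds uniformly. Then $E_l$ has upper box dimension at most $s$, and for each $t<s$,

$$\nu([z-r,z+r])\le C_{l,t}\,r^t,\qquad z\in E_l,\ r>0. \tag{3.2}$$

a) We show that for almost every $(a,\theta)$ and $\nu^n$-almost every $z^n$, the system

$$g_{\theta'}(\varphi_a(z_i'))=g_\theta(\varphi_a(z_i)),\qquad i=1,\dots,n, \tag{3.3}$$

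has no solution with $\theta'\ne\theta$ and all $z_i'\in E$. The set of $(a,\theta,z^n)$ admitting a solution is σ-compact. By Fubini's theorem we may therefore fix $\theta$ and distinct $z_1,\dots,z_n$, and prove that the exceptional $a$ form a null set. We may also fix $S=\{i:z_i'=z_i\}$. Let $j=|S|$.

The vector $y_S=(\varphi_a(z_i))_{i\in S}$ is a surjective affine function of $a$. Apply Lemma 2 to $F(\theta',y)=g_{\theta'}(y)-g_\theta(y)$. For almost every $y_S$, the equations with $i\in S$ confine $\theta'\neq\theta$ to countably many manifolds of dimension at most $k-j$, and exclude it altogether if $j>k$.

Let $j\le k<n$, fix such a $y_S$, and let $a$ range over the corresponding affine subspace $\Lambda$. The unknown $w=(\theta',(z_i')_{i\notin S})$ lies in a σ-compact set $\Omega$, independent of $a\in\Lambda$, with

$$\dim_H\Omega\le k-j+(n-j)s<n-j. \tag{3.4}$$

We claim that at any solution the remaining $n-j$ equations have linearly independent gradients with respect to $a\in\Lambda$. By (3.3), the map $z_i\mapsto z_i'$ is strictly increasing. In particular, the points $z_i,z_i'$ with $i\notin S$ differ from the points indexed by $S$. By polynomial interpolation, the values of $\varphi_a$ at the distinct ones among them can be varied independently within $\Lambda$.

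Equation $i$ involves only the values at $z_i$ and $z_i'$, with nonzero partial derivatives. The graph with edges $\{z_i,z_i'\}$, $i\notin S$, has no cycle or double edge, for that would be a periodic orbit of an increasing map without fixed points. So every nonempty set of these equations contains one that involves a value absent from the others. This proves the claim.

Extend $\varphi_0$ to a $C^1$ function on $\mathbb R$. By the implicit function theorem, near each solution $n-j$ of the coordinates of $a\in\Lambda$ are $C^1$ functions of $w$ and of the other coordinates. With the other coordinates fixed, the image of $\Omega$ is null in $\mathbb R^{n-j}$ by (3.4). Countably many such neighborhoods suffice, so the exceptional $a$ form a null set.

Now fix a nonexceptional $a$. The pairs $(x^n,\theta')$ with all $x_i\in g_{\theta'}(\varphi_a(E))$ form a countable union of compact sets. Let $\hat\theta(x^n)$ be the lexicographically least point in the first nonempty section at $x^n$, and a fixed parameter if all sections are empty. This Borel function proves a).

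We record a consequence. If $s<1$, then for almost every $a$ and almost every $\theta$,

$$\mu_\theta\perp\mu_{\theta'}\quad\text{for every }\theta'\ne\theta. \tag{3.5}$$

Otherwise $g_{\theta'}(\varphi_a(E))$ would have positive $\mu_\theta$-measure, and would contain a whole sample of size greater than $k/(1-s)$ with positive probability.

b) Total failure at one sample size implies it at all smaller ones. Since $k(1-s)<k$, we may assume $n\ge k$. Give $\theta$ a prior with a positive density. We first prove that, for almost every $a$,

$$X^n\text{ has a density, and }P\{\tau(X^n)=\theta\}=0\text{ for every Borel }\tau. \tag{3.6}$$

The Jacobian of $\theta\mapsto(g_\theta(y_1),\dots,g_\theta(y_k))$ is not identically zero on $\Theta\times J^k$. To see this, let $j$ be the largest number of gradients $\nabla_\theta g_\theta(y_i)$ that are linearly independent at some $\theta$, and suppose $j<k$. Near that point, the level sets of $(g_\theta(y_i))_{i\le j}$ are connected manifolds of positive dimension. By maximality every $g_\theta(y)$ is constant on them, contrary to Definition 1. Being analytic, the Jacobian is therefore nonzero almost everywhere.

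Call $k$ cyclically consecutive indices in $\{1,\dots,n\}$ a *window*. There are $n$ windows, one for each starting index, and every index lies in $k$ of them. Almost all $(a,\theta,z^n)$ are covered by countably many compact boxes $B\times Q\times J_1\times\dots\times J_n$ with two properties:

- The intervals $J_i$ are disjoint.
- For every window $W$ and all $y_i\in Y_i=\{\varphi_a(z):a\in B,\ z\in J_i\}$, the map $\theta\mapsto(g_\theta(y_i))_{i\in W}$ is one-to-one on $Q$, with Jacobian uniformly bounded away from zero.

Fix such a box and an index $l$. Let $\nu_i$ be the restriction of $\nu$ to $J_i\cap E_l$, and let $M$ be the product of Lebesgue measure on $Q$ with $\nu_1,\dots,\nu_n$. Choose $t\in(0,s)$ and $\epsilon>0$ such that $\alpha=n(1-t)/k$ satisfies $\alpha+\epsilon<1$. With $G_a(\theta,z)=(g_\theta(\varphi_a(z_i)))_{i\le n}$, put

$$e_r(a)=r^{-n}\iint|\theta-\theta'|^{-\epsilon}\,1_{\{\|G_a(\theta,z)-G_a(\theta',z')\|_\infty\le r\}}\,dM\,dM .$$

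It suffices to prove

$$\sup_{r>0}\int_Be_r(a)\,da<\infty. \tag{3.7}$$

Indeed, Fatou's lemma then makes Lemma 3 applicable for almost every $a\in B$, and (3.6) follows by summing over the boxes and over $l$.

Fix $\theta,\theta',z,z'$. Put $h_i=z_i'-z_i$ and $y_i=\varphi_a(z_i)$. Let $w_i=(\varphi_a(z_i')-y_i)/h_i$, read as a derivative when $h_i=0$. By Hermite interpolation, the affine map $a\mapsto(y,w)\in\mathbb R^{2n}$ is onto. Its linear part is continuous in $(z,z')$, which ranges over a compact set. Hence it sends Lebesgue measure on $B$ to a measure with uniformly bounded density. On the support of that measure $w_i$ is bounded, and $y_i$ and $y_i+w_ih_i$ lie in $Y_i$.

Let $\Delta_i=g_{\theta'}(y_i)-g_\theta(y_i)$. The $i$th condition in $e_r(a)$ is

$$|g_{\theta'}(y_i+w_ih_i)-g_\theta(y_i)|\le r .$$

For fixed $y_i$, the admissible $w_i$ have measure at most $C\min(1,r/|h_i|)$, and there are none unless $|\Delta_i|\le r+C|h_i|$. Their measure is therefore at most $Cr/(|\Delta_i|+|h_i|)$. By (3.2) and $t<1$,

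$$\iint\frac{\nu_i(dz_i)\,\nu_i(dz_i')}{|\Delta_i|+|z_i-z_i'|}\le C|\Delta_i|^{t-1}.$$

Consequently,

$$\int_Be_r(a)\,da\le C\int_{\prod Y_i}\int_Q\int_Q|\theta-\theta'|^{-\epsilon}\prod_{i=1}^n|\Delta_i|^{t-1}\,d\theta'\,d\theta\,dy. \tag{3.8}$$

The inequality between the geometric and arithmetic means gives

$$\prod_{i=1}^n|\Delta_i|^{t-1}\le\frac1n\sum_W\prod_{i\in W}|\Delta_i|^{-\alpha}.$$

For each window, change variables from $\theta'$ to $(\Delta_i)_{i\in W}$, and use $|\Delta_i|\le C|\theta-\theta'|$ for one $i\in W$. Since $\alpha+\epsilon<1$, the inner integral in (3.8) is uniformly bounded. This proves (3.7), and hence (3.6).

Suppose $s<1$. By (3.6) the posterior distribution of $\theta$ is a.s. nonatomic, since otherwise a largest atom would provide a function $\tau$. By (3.5), two independent draws from the posterior a.s. give mutually singular distributions. Lemma 1, applied conditionally on $X^n$, yields $\mu_n^*\perp\mu_\theta$ a.s.

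Suppose $s=1$. Then (3.6) also holds with $n+1$ in place of $n$. Hence $X_{n+1}\notin N(X^n)$ a.s., that is, $\mu_\theta(N(X^n))=0$ a.s. Since $\mu_\theta$ is singular, (2.2) completes the proof. □

## IV. Consistency for Self-Similar Distributions

In this section no typicality is assumed. Let $\nu$ be the distribution of

$$Z=\sum_{i\ge0}\xi_i\rho^i,\qquad 0<\rho<1, \tag{4.1}$$

where the digits $\xi_i$ are i.i.d. on a finite set $\mathcal D\subset\mathbb R$ with at least two elements. Let $p_->0$ and $p_+<1$ be the smallest and largest digit probabilities. We normalize the support $K$ of $\nu$ so that $\min K=0$ and $\max K=1$. It is classical that $\nu$ is either absolutely continuous or singular continuous [10]. The Cantor distribution has $\rho=1/3$ and equiprobable digits $0$ and $2/3$.

*Theorem 3:* If $\nu$ is singular, then estimation of the distribution of $Z+\theta$, $\theta\in\mathbb R$, fails totally at every sample size.

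*Remark 4:* No separation is assumed here. Together with [3], the theorem shows that a Bernoulli convolution is absolutely continuous exactly when its location family can be estimated consistently in total variation.

We call $\nu$ *strongly separated* if the sets $x+\rho K$, $x\in\mathcal D$, are disjoint.

*Definition 3:* An analytic family *contains translations* if, for some $\theta$ and every $u$ in some nondegenerate interval, there is a parameter $\theta(u)$ with

$$g_{\theta(u)}(z)=g_\theta(z+u),\qquad 0\le z\le1.$$

*Theorem 4:* Let $\nu$ be strongly separated, let $g$ be any analytic family, and let $\mu_\theta$ be the distribution of $g_\theta(Z)$.

a) If $g$ contains translations, then for every sequence of estimators there is a $\theta$ such that a.s. $T(\mu_\theta,\mu_n^*)=1$ for all $n$.

b) Otherwise there are Borel estimators $\hat\theta_n$ such that, for every $\theta$, a.s. $\hat\theta_n=\theta$ for all large $n$.

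In case b), the total variation and both information divergences between $\mu_\theta$ and $\mu_{\hat\theta_n}$ are eventually zero.

*Corollary:* Let $\nu$ be strongly separated, and let $f$ be analytic on $J$ with $f'>0$.

1. The distribution of $\theta Z$, $\theta>0$, can be estimated consistently in total variation.
2. That of $f(Z)+\theta$ can be if and only if $f$ is not affine.
3. That of $\theta_1f(Z)+\theta_2$, $\theta_1>0$, can be if and only if $f''/f'$ is not constant.

Indeed, the first family contains no translations. In the other two, Definition 3 says that $f'$, respectively $f''/f'$, is unchanged by an interval of shifts, which means that it is constant.

*Proof of Theorem 3:* A subscript $t$ denotes translation of a measure by $t$. Let $\Gamma$ be the countable group generated by the numbers $x\rho^i$, $x\in\mathcal D$, $i\ge0$. Let $\bar\nu$ be a mixture, with positive weights, of all $\nu_\gamma$ with $\gamma\in\Gamma$.

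The null sets of $\bar\nu$ are preserved by $\Gamma$. By Kolmogorov's zero-one law, a $\Gamma$-invariant Borel set has $\bar\nu$-measure zero or one. Every translate of $\bar\nu$ has the same two properties. Two translates are therefore equivalent or singular: if $A$ is null for the first and not for the second, then $A+\Gamma$ is null for the first and carries the second. Thus

$$H=\{t:T(\bar\nu_t,\bar\nu)<1\}$$

is a Borel subgroup of $\mathbb R$ containing $\Gamma$. It is the familiar quasi-invariance group (cf. [8]). If $t-t'\notin H$, then $\nu_t\perp\nu_{t'}$.

We first show that no coset of $H$ carries $\nu$. Otherwise a translate of $\bar\nu$ would be a quasi-invariant probability measure on $H$. Mackey's theorem [14, Theorem 7.1] states that a standard Borel group with such a measure has a second countable, locally compact group topology with the same Borel sets. The inclusion of $H$ in $\mathbb R$ is then a Borel homomorphism, hence continuous.

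A locally compact abelian group has an open subgroup that is the product of some $\mathbb R^j$ and a compact group. As $H$ injects continuously into $\mathbb R$, the compact factor is trivial and $j\le1$. If $j=0$, then $H$ is countable and $\nu$ is discrete. If $j=1$, then $H=\mathbb R$, so $\bar\nu$ is equivalent to all its translates and hence to Lebesgue measure. Both cases contradict the hypothesis.

Now fix $n$ and an integer $q\ge\max(2,p_-^{1-n})$. Let the random set $S$ contain each index $i\ge0$ independently with probability $1/q$. For independent digit sequences $\xi,\xi'$, independent of $S$, we claim that

$$\sum_{i\in S}(\xi_i-\xi_i')\rho^i\notin H\quad\text{a.s.} \tag{4.2}$$

If not, the zero-one law puts this sum in $H$ a.s. Color the indices independently and uniformly with $q$ colors. Each color class is distributed as $S$, so each of the $q$ corresponding sums lies in $H$ a.s. Their total is the difference of two independent copies of $Z$. A coset of $H$ would then carry $\nu$, which has been excluded. This proves (4.2).

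Consider $n$ independent copies $Z_1,\dots,Z_n$ of $Z$. By the choice of $q$, the distribution of the vector of their $i$th digits is at least $1/q$ times the distribution of $(\xi_i,\dots,\xi_i)$. We can therefore generate this vector as $(\xi_i,\dots,\xi_i)$ when $i\in S$, and from a residual distribution when $i\notin S$. This gives

$$Z_j=W+V_j,\qquad W=\sum_{i\in S}\xi_i\rho^i,$$

where $W$ and $V=(V_1,\dots,V_n)$ are conditionally independent given $S$.

By (4.2) and Lemma 1, for almost every $S$, any fixed probability measure is a.s. singular to $\nu_{u-W}$, whatever the real number $u$. Write $\mu_n^*[x^n]$ for the estimate at $x^n$, and add scalars to vectors coordinatewise. Substituting $u=\theta+W$ and conditioning on $(S,V)$, we get

$$\int P\{\mu_n^*[\theta+W+V]\not\perp\nu_\theta\}\,d\theta=\int P\{\mu_n^*[u+V]\not\perp\nu_{u-W}\}\,du=0 .$$

This is (1.2). □

*Proof of Theorem 4:* a) The map $g_\theta$ in Definition 3 is one-to-one. Through it, an estimator of $\mu_{\theta(u)}$ gives an estimator of $\nu_u$ with no larger error. By Theorem 3, almost every $u$ in the interval has the required property for all $n$.

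b) Take $\eta$ and $\gamma$ from Lemma 4. Choose an integer $n_0>k/\gamma$ and put $n_1=k+n_0$. Call a parameter $\tau$ *compatible* if $X_1,\dots,X_{n_1}\in g_\tau(K)$. We show that the true parameter $\theta$ is a.s. an isolated point of the compatible set.

For $\tau$ in a small ball $U$ around $\theta$, the function $\psi_\tau=g_\tau^{-1}\circ g_\theta$ is defined on a fixed open interval containing $[0,1]$. It is jointly analytic and satisfies $|\psi_\tau'-1|\le\eta$. Writing $X_i=g_\theta(Z_i)$, compatibility of $\tau\in U$ means that $\psi_\tau(Z_i)\in K$ for all $i\le n_1$.

The set

$$U_1=\Big\{\tau\in U:\int_0^1(\psi_\tau'(z)-1)^2dz=0\Big\}$$

is the zero set of a real analytic function, so it is locally connected [4, Corollary 2.7]. For $\tau\in U_1$ near $\theta$ we have $g_\tau(z)=g_\theta(z+u(\tau))$ on $[0,1]$, where $u$ is continuous and one-to-one. If $\theta$ were not isolated in $U_1$, the values of $u$ would fill an interval, and $g$ would contain translations. So we may shrink $U$ until $U_1=\{\theta\}$.

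Apply Lemma 2 to $F(\tau,z)=\psi_\tau'(z)-1$. Almost surely, no $\tau\in U\setminus\{\theta\}$ has $\psi_\tau'(Z_i)=1$ for more than $k$ indices $i\le n_1$. Any compatible $\tau\in U\setminus\{\theta\}$ thus has $n_0$ indices with

$$\psi_\tau(Z_i)\in K,\qquad\psi_\tau'(Z_i)\ne1 .$$

By continuity there are then a closed rational box $B\subset U$ containing $\tau$, cylinders $K_{w_i}\ni Z_i$ (see Appendix B), and a rational $\sigma>0$ such that $|\psi'-1|\ge\sigma$ on the convex hull of each $K_{w_i}$, for all parameters in $B$.

There are countably many choices of the indices, box, cylinders, and $\sigma$. Fix one. For every $m$, there are $O(\rho^{-mk})$ points of $B$ whose functions $\psi$ approximate every $\psi_\tau$, $\tau\in B$, uniformly on $[0,1]$ to within $\rho^m$. By Lemma 4 and independence, the probability that some $\tau\in B$ satisfies $Z_i\in K_{w_i}$ and $\psi_\tau(Z_i)\in K$ for all $n_0$ indices is

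$$O\big(\rho^{-mk}\rho^{\gamma mn_0}\big).$$

Letting $m\to\infty$ shows that it is zero. Hence $\theta$ is a.s. isolated.

Enumerate the closed rational boxes $B_1,B_2,\dots$ in $\Theta$. Let $\tau_j$ be the lexicographically least compatible point of $B_j$, if there is one. These are Borel functions of $X^{n_1}$, and a.s. one of them equals $\theta$.

For $n\ge n_1$, let $\hat\theta_n$ be the first $\tau_j$ whose distribution function is uniformly within $n^{-1/3}$ of the empirical distribution function. Use a fixed parameter if there is none. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, $\theta$ a.s. passes this test for all large $n$. The finitely many candidates before its first appearance have other distribution functions, so they eventually fail it. □

*Remark 5:* Both proofs use the fact that all cylinders of a given level have the same length. Self-similar distributions with unequal contraction ratios are not covered.

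## Appendix A

*Lemma 1:* Let $(\sigma_w)$ be a measurable family of distributions on $\mathbb R$, and let $\pi$ be a distribution of $w$. Suppose $\sigma_w\perp\sigma_{w'}$ for $\pi\times\pi$-almost every pair. Then every distribution $\omega$ is singular to $\sigma_w$ for $\pi$-almost every $w$.

*Proof:* Let $h_w(x)$ be a jointly measurable density of the part of $\sigma_w$ that is absolutely continuous with respect to $\omega$. If $\sigma_w\perp\sigma_{w'}$, then $h_wh_{w'}=0$ $\omega$-a.e. Hence $\int(\int h_w\,d\pi)^2d\omega=0$. □

The next dimension count is of a type known in parameter identification (cf. Sontag [17]).

*Lemma 2:* Let $F$ be real analytic on $U\times J$, with $U\subset\mathbb R^k$ open and $J$ an open interval. Put $U_0=\{\tau:F(\tau,\cdot)\not\equiv0\}$. If $y_1,\dots,y_j$ are drawn independently from a nonatomic distribution on $J$, then a.s.

$$\{\tau\in U_0:F(\tau,y_1)=\dots=F(\tau,y_j)=0\}$$

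is covered by countably many connected analytic submanifolds of $U_0$ of dimension at most $k-j$. It is a.s. empty if $j>k$.

Here "a.s." may be read successively in $y_1,y_2,\dots$ This suffices, because the events deduced from the lemma are Borel.

*Proof:* For $j=0$ take the components of the open set $U_0$. Given the cover at stage $j$, choose a point $\tau_M$ in each of its manifolds $M$. The function $F(\tau_M,\cdot)$ has countably many zeros, so a.s. $F(\tau_M,y_{j+1})\ne0$ for all $M$. Manifolds of dimension zero can then be discarded. On any other $M$, the analytic function $f=F(\cdot,y_{j+1})$ is not identically zero. In local coordinates, each of its zeros lies on one of the countably many hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$. □

*Lemma 3:* Let $\theta$ and $G$ be bounded measurable maps from a finite measure space, with measure $M$, into $\mathbb R^k$ and $\mathbb R^n$. Suppose that, for some $\epsilon>0$,

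$$L=\liminf_{r\to0}r^{-n}\iint|\theta-\theta'|^{-\epsilon}1_{\{\|G-G'\|_\infty\le r\}}\,dM\,dM<\infty .$$

Then the image of $M$ under $G$ has a density, and $M\{\tau(G)=\theta\}=0$ for every Borel $\tau$.

*Proof:* Cover the range of $\theta$ by finitely many disjoint Borel sets $Q_l$ of diameter at most $\delta$. Let $M_l$ be the image under $G$ of the restriction of $M$ to $\{\theta\in Q_l\}$. Let $f_{l,r}(x)$ be $r^{-n}$ times the $M_l$-measure of the cube of side $r$ centered at $x$. Then

$$\|f_{l,r}\|_2^2\le r^{-n}(M_l\times M_l)\{\|x-x'\|_\infty\le r\},$$

so $\liminf_{r\to 0}\sum_l\|f_{l,r}\|_2^2\le L\delta^\epsilon$. Passing to weak limits in $L_2$ shows that the $M_l$ have densities $f_l$ with $\sum_l\|f_l\|_2^2\le L\delta^\epsilon$.

Let $V$ be a cube containing the range of $G$. By the Cauchy–Schwarz inequality,

$$M\{\tau(G)=\theta\}\le\sum_l\int_{V\cap\tau^{-1}(Q_l)}f_l\,dx\le\big(\operatorname{vol}(V)\,L\delta^\epsilon\big)^{1/2}.$$

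Now let $\delta\to0$. □

## Appendix B

Let $\nu$ in (4.1) be strongly separated. For a word $u=(u_0,\dots,u_{i-1})$ of digits, put $b_u=\sum_ju_j\rho^j$. The set $K_u=b_u+\rho^iK$ is a *cylinder of level* $i$. For some $\kappa>0$, distinct cylinders of level $i$ are at distance at least $\kappa\rho^i$.

*Lemma 4:* There are $\eta,\gamma>0$, depending only on $\nu$, with the following property. If $\psi$ is $C^1$ and $0<\sigma\le|\psi'-1|\le\eta$ on the convex hull of a cylinder $K_w$, then for all $m$,

$$\nu\{z\in K_w:\operatorname{dist}(\psi(z),K)\le\rho^m\}\le C\rho^{\gamma m}, \tag{B.1}$$

where $C$ depends only on $\nu$, $w$, and $\sigma$.

*Proof:* At each level we compare $\psi$ with the translations that map the current cylinder into $K$. If none is close, a fixed fraction of the cylinder is lost. If one is close at most levels, then $\psi(z)-z$ has few possible values, and hence so does $z$.

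Fix an integer $\ell_0\ge1$ with $\kappa\rho^{-\ell_0}>4$. For $i\ge\ell_0$ we then have:

(P) A subset of $K$ of diameter at most $4\rho^i$ lies in a single cylinder of level $i-\ell_0$.

*Step 1: The set $R=\{t:t+\rho^{\ell_0}K\subset K\}$ is finite* (cf. [6, Section 4]). It is compact, so suppose that $t$ and $t+h_j$ lie in $R$, with $0\ne h_j\to0$. The subset $B=t+\rho^{\ell_0}K$ of $K$ has positive Hausdorff measure in the dimension of $K$. This measure is finite on $K$ and gives equal mass to cylinders of equal level.

By martingale convergence there are nested cylinders $K_{u(i)}$, of level $i$, in which the relative measure of $B$ tends to one. Hence the sets $B_i=\rho^{-i}\big((B\cap K_{u(i)})-b_{u(i)}\big)$ tend to $K$ in the Hausdorff metric.

Choose $i=i(j)$ with $\kappa\rho/2<|h_j|\rho^{-i}\le\kappa/2$. We have $B+h_j\subset K$, and the shift $h_j$ is too small to reach another cylinder of level $i$. So $B_i+h_j\rho^{-i}\subset K$. In the limit along a subsequence, $K+h\subset K$ with $h\ne0$. This is impossible for a bounded set.

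*Step 2: Translations of a cylinder into $K$.* For $u$ of length $i\ge\ell_0$, put $R_u=\{t:K_u+t\subset K\}$. By (P), its elements are exactly the numbers

$$t=b_v-b_u+\rho^{i-\ell_0}t_0,\qquad |v|=i-\ell_0,\quad t_0\in R, \tag{B.2}$$

where $K_v\supset K_u+t$. We need three consequences.

(i) For some $c\in(0,1)$, distinct elements of $R_u$ differ by more than $c\rho^i$. Indeed, elements within $\rho^i$ of each other have the same $v$ by (P), and $R$ is finite.

(ii) Let $u'$ extend $u$ by $j$ digits, and let $t\in R_u$ and $t'\in R_{u'}$ satisfy $|t-t'|\le3\rho^i$. Then $\rho^{-i}(t'-t)$ lies in a set that depends only on $j$ and has at most $|R|^2|\mathcal D|^{2j}$ elements. Indeed, (P) shows that the word $v'$ belonging to $t'$ extends $v$, and we subtract the two expressions (B.2).

(iii) Put $\epsilon=c\rho/3$. There is a $c_1\in(0,1)$ such that, if $\operatorname{dist}(t,R_u)>\epsilon\rho^i$, then some point of $K_u+t$ is at distance at least $c_1\rho^i$ from $K$.

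To prove (iii), suppose all points of $K_u+t$ are closer than this to $K$. By (P), their nearest points lie in one cylinder $K_v$ of level $i-\ell_0$. Then $x=\rho^{\ell_0-i}(t+b_u-b_v)$ satisfies

$$\max_{z\in K}\operatorname{dist}(x+\rho^{\ell_0}z,K)\le c_1\rho^{\ell_0}.$$

The left side is continuous in $x$, tends to infinity with $|x|$, and vanishes only on $R$. For small $c_1$ this forces $\operatorname{dist}(x,R)\le\epsilon\rho^{\ell_0}$. By (B.2), $\operatorname{dist}(t,R_u)\le\epsilon\rho^i$, which proves (iii).

Now set $\eta=\min(\epsilon,c_1/3)$ and choose $\ell$ with $\rho^\ell<c_1/3$. By subdividing $K_w$ we may assume $|w|\ge\ell_0$, and we may take $m$ large. Put $\Delta(z)=\psi(z)-z$, so that $\sigma\le|\Delta'|\le\eta$.

Call a word $u$ of length $i$ extending $w$ *good* if some $t_u\in R_u$ is within $\epsilon\rho^i$ of $\Delta(b_u)$, and *bad* otherwise. By (i), $t_u$ is unique. If $u$ and an extension $u'$ are both good, then

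$$|t_u-t_{u'}|\le(2\epsilon+\eta)\rho^i\le c\rho^{i+1}. \tag{B.3}$$

If the extension is by one digit, then (i) and the inclusion $R_u\subset R_{u'}$ give $t_u=t_{u'}$.

For $z\in K_w$, classify the levels $|w|\le i\le m-\ell$ as good or bad according to the first $i$ digits of $z$. Let $\beta\in(0,1/2)$ be a constant, to be chosen below.

*Step 3: Points with at least $\beta m$ bad levels.* Let $u$ be bad, of length $i\le m-\ell$. By (iii), some $z'\in K_u$ has $\operatorname{dist}(z'+\Delta(b_u),K)\ge c_1\rho^i$. On the cylinder of level $i+\ell$ containing $z'$,

$$\operatorname{dist}(\psi(z),K)\ge(c_1-\rho^\ell-\eta)\rho^i>\rho^{i+\ell}\ge\rho^m .$$

This cylinder misses the set in (B.1), and its conditional probability given $K_u$ is at least $p_-^\ell$.

A point with at least $\beta m$ bad levels has at least $\beta m/\ell$ of them in one residue class modulo $\ell$. For each class, reveal the digits in blocks of length $\ell$. It follows that the points of the set in (B.1) with at least $\beta m$ bad levels have measure at most

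$$\ell\,(1-p_-^\ell)^{\beta m/\ell}. \tag{B.4}$$

*Step 4: Points with fewer than $\beta m$ bad levels.* We count the possible values of $t_u$ at the last good level. The set of bad levels can be chosen in at most $2^{h(\beta)m}$ ways, where $h$ is the binary entropy function. Fix this set.

The first good level is at most $|w|+\beta m$, so by (B.2) there are at most $C|\mathcal D|^{2\beta m}$ values of $t_u$ there. Afterwards $t_u$ changes only across a run of bad levels. By (ii) and (B.3), a run of length $j\ge1$ allows at most $|R|^2|\mathcal D|^{2(j+1)}\le(|R||\mathcal D|)^{4j}$ increments. The total number of final values is thus at most $C\,2^{h(\beta)m}(|R||\mathcal D|)^{6\beta m}$.

The last good level is at least $(1-\beta)m-\ell$, so $\Delta(z)$ is within $C\rho^{(1-\beta)m}$ of the final value. Since $\Delta$ is monotone and $|\Delta'|\ge\sigma$, each final value confines $z$ to an interval of length $C\rho^{(1-\beta)m}$. Such an interval meets a bounded number of cylinders of level $\lfloor(1-\beta)m\rfloor$. The points considered in this step therefore have measure at most

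$$C\Big(2^{h(\beta)}\,(|R||\mathcal D|)^{6\beta}\,p_+^{1-\beta}\Big)^m. \tag{B.5}$$

Choose $\beta$ so small that the base in (B.5) is less than one. Then (B.4) and (B.5) decrease exponentially in $m$, at rates depending only on $\nu$. This proves (B.1). □
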